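# The Price of Independent Datasets in Offline Decentralized Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline decentralized multi-agent reinforcement learning, each agent trains on its own independently collected dataset. Transition normalization seeks coordination in this setting by bringing the agents' value estimates together. We ask how much coordination any method can guarantee. We study Markov policies in tabular tasks with $N$ agents, $k$ actions each, $S$ states, horizon $H$ and a binary terminal reward. Each dataset holds $n$ samples per state and joint action.

Let $D=k^{N-1}$ and $S\le 1+D+\dots+D^{H-1}$. If the agents share a random seed with $m\ge S(D-1)$ values, the minimax regret is at least $S(D-1)/(2m)$ for every $n$, and it converges to exactly this value. With no seed and $S\ge1+k+\dots+k^{H-1}$, it is asymptotically minimax optimal for all agents but one to act uniformly at random. With an unrestricted seed and $S\ge H^2$, the minimax regret is $\min\{1,(H^3N^2\ln^2k\,\ln N/n)^{1/4}\}$ up to absolute constants. The lower bounds hold whether or not the datasets reveal joint actions. The matching upper bounds assume that they do.

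## 1 Introduction

Agents that must cooperate are often trained by different owners on separate logs. Jiang and Lu [1] formalized this as offline decentralized multi-agent reinforcement learning (MARL). Each agent has a fixed dataset that records only its own actions, and the datasets are independent.

They identified two difficulties. The first is *transition bias*: the other agents behave differently in execution than they did in the data. The second is *miscoordination*: agents with different data assign different values to the same state. Their remedy for the second is transition normalization. It is supported by a proposition that agents with equal transition probabilities learn equal values, and by the argument that such agents will head for the same states.

This leaves open how far a better remedy could go. To isolate the question, we remove transition bias by letting every dataset record joint actions. Each agent can then estimate the optimal joint values to accuracy $O(n^{-1/2})$, so approximate consensus on values is automatic. The only remaining difficulty is that the datasets are independent. We measure common information by the number $m$ of values of a shared random seed.

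In this paper, we prove three results about the minimax regret of Markov policies in tabular episodic tasks.

- **A finite seed leaves regret that no amount of data removes.** With $D=k^{N-1}$, the limiting regret is exactly $S(D-1)/(2m)$, provided $m\ge S(D-1)$ and $S\le1+D+\dots+D^{H-1}$.
- **Without a seed, random play is minimax optimal.** If $S\ge1+k+\dots+k^{H-1}$, the limiting regret is exactly $1-k^{-(N-1)H}$. For two agents and $S\le1+k+\dots+k^{H-1}$, we find the limit for every $m$.
- **An unrestricted seed gives rate $n^{-1/4}$.** For $S\ge H^2$ and small $\varepsilon$, regret $\varepsilon$ takes $\Theta(H^3N^2\ln^2k\,\ln N/\varepsilon^4)$ samples per state and joint action, with no hidden logarithms.

The lower bounds apply to every learner, including every reweighting of transitions. The existence of some obstruction without shared randomness is known from the theory of replicability [6, 7, 8]. To our knowledge, the exact regret and the tight rate are new.

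## 2 Preliminaries

There are $N\ge2$ agents, each with action set $\mathbb Z_k$, where $k\ge2$. We write $K=k^N$ and $D=k^{N-1}$. An environment has at most $S$ decision states, split into $H$ layers, some of which may be empty. It also has two terminal states, *win* and *lose*. An episode starts in layer 1. The joint action $\boldsymbol a$ at state $s$ leads to the next layer or to a terminal state according to $P(\cdot\mid s,\boldsymbol a)$. Only $P$ is unknown. The return $J(\boldsymbol\pi)$ is the probability of winning, and $J^*$, $V^*$, $Q^*$ are the optimal return and joint value functions.

The dataset $\mathcal B_i$ of agent $i$ contains $n$ independent transitions from each pair $(s,\boldsymbol a)$. The datasets are independent of one another. The agents also see a **shared seed** $\omega$, drawn independently of the environment and the data.

A **learner** maps $\mathcal B_i$, $\omega$ and private randomness to a deterministic Markov policy $\pi_i$ for each agent. This covers stochastic Markov policies, since no state is visited twice. Agents know their indices, may use different rules, and may agree on any convention in advance. The **minimax regret** is
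$$\mathcal R_{n,m}=\inf_{\text{learner}}\ \sup_{\text{environment}}\ \big(J^*-\mathbb E\,J(\pi_1,\dots,\pi_N)\big),$$
where the learner also chooses the law of $\omega$ on at most $m$ values. Thus $m=1$ means that there is no shared randomness. We write $m=\infty$ when the seed is unrestricted.

Lower bounds in this model also hold for the own-action datasets of [1], since a learner can discard the other agents' actions. Upper bounds transfer to such datasets when the joint action can be read from the transition $(s,s')$.

Let $\hat Q_i$ be the optimal joint Q-function of agent $i$'s empirical model $\hat P_i$, and let $e_i=\|\hat Q_i-Q^*\|_\infty$. Backward induction gives $e_i\le\sum_{s,\boldsymbol a}|(\hat P_i-P)V^*(s,\boldsymbol a)|$. Therefore
$$\mathbb E\,e_i\le\bar e:=\frac{SK}{2\sqrt n}.\tag{1}$$
Agents that shared a single dataset would have regret at most $2H\bar e$.

**Table 1.** Winning probabilities in a matrix game.

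| | Agent 2 plays 0 | Agent 2 plays 1 |
|---|:-:|:-:|
| **Agent 1 plays 0** | $\theta_0$ | 0 |
| **Agent 1 plays 1** | 0 | $\theta_1$ |

Table 1 shows why independent datasets behave differently, by a standard interpolation argument [6, 7]. Take $m=1$. The probability $x$ that agent 1 plays 0 is a polynomial in $\theta$. Move $\theta$ from $(1,0)$ through $(1,1)$ to $(0,1)$, so that $J^*=1$ throughout. If the expected return exceeds $1/2$ at both ends, then $x=1/2$ somewhere on the path. At that point the expected return is at most $1/2$, however large $n$ is.

## 3 Limits of Offline Decentralized Coordination

### 3.1 Finite Seeds

Put $d=S(D-1)$.

**Theorem 1.** *For all $n$ and finite $m$,*
$$\mathcal R_{n,m}\le\frac{d}{2m}+Cn^{-1/4},$$
*where $C$ depends only on $N,k,S,H$. If $S\le1+D+\dots+D^{H-1}$, then also*
$$\mathcal R_{n,m}\ge\frac12\min\Big\{1,\frac dm\Big\}.$$
*Under this condition, $\lim_n\mathcal R_{n,m}=S(k^{N-1}-1)/(2m)$ for every $m\ge d$.*

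All proofs are in the Appendix. The hard environment is a tree in which the agents' actions must sum to zero at each step. A covering argument finds one choice of winning probabilities at which any $d$ prescribed seed values all have regret at least $1/2$. Algorithm 1 attains the upper bound.

> **Algorithm 1. Interval planning, with tolerance $\tau$.**
>
> List $\mathbb Z_k^{N-1}$ in Gray order $\boldsymbol b_1,\dots,\boldsymbol b_D$, so that consecutive words differ in one coordinate. The seed is uniform on $\{1,\dots,m\}$ and selects $I_\omega=[\frac{\omega-1}m,\frac\omega m)$.
>
> 1. Agent $i$ computes $y^i_{s,j}=\big(\max_a\hat Q_i(s,\boldsymbol b_j,a)-\max_{\boldsymbol a}\hat Q_i(s,\boldsymbol a)+\tau\big)_+$ and $F^i_{s,j}=\sum_{l\le j}y^i_{s,l}\big/\sum_{l}y^i_{s,l}$. Its *breakpoints* are the $F^i_{s,j}$ with $1\le j<D$.
> 2. For $u\in[0,1)$, the joint policy $\sigma^i_u$ plays at $s$ the word $\boldsymbol b_j$ with $F^i_{s,j-1}\le u<F^i_{s,j}$, together with a fixed action of agent $N$ that maximizes $\hat Q_i(s,\boldsymbol b_j,\cdot)$.
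> 3. Each agent $i<N$ privately draws $u_i$ uniformly from $I_\omega$ and plays its part of $\sigma^i_{u_i}$.
> 4. Agent $N$ cuts $I_\omega$ at its breakpoints and plays its part of $\sigma^N_u$ for $u$ in a longest piece.

The required seed is short. In a one-step game with 8 agents and 5 actions each, 22 shared bits bring the limiting regret below $0.01$, and 21 bits cannot.

### 3.2 Few Seeds or None

When $m<d$, the regret can be much larger than $1/2$.

**Theorem 2.**

*(a) If $S\ge1+k+\dots+k^{H-1}$, then for every $n$,*
$$\mathcal R_{n,1}\ge1-k^{-(N-1)H}.$$

*(b) Let $N=2$ and $S\le1+k+\dots+k^{H-1}$. Write $S(k-1)=qm+r$ with integers $q\ge0$ and $0\le r<m$. Then for every $n$,*
$$\mathcal R_{n,m}\ge1-\frac1m\Big(\frac{m-r}{q+1}+\frac r{q+2}\Big).$$

*Both bounds are attained in the limit $n\to\infty$.*

The limit in (a) is attained when $N-1$ agents ignore their data and act uniformly at random, while the last agent plays its part of an estimated optimal policy.

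### 3.3 Unrestricted Seeds

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ such that, whenever $S\ge H^2$,*
$$c_0\,\psi\le\mathcal R_{n,\infty}\le C_0\,\psi,\qquad \psi=\min\Big\{1,\Big(\frac{H^3N^2\ln^2k\,\ln N}{n}\Big)^{1/4}\Big\}.$$
*The upper bound holds for every $S$.*

The upper bound uses the mellowmax backup [15]. For a temperature $\tau>0$, set $V(\mathrm{win})=1$, $V(\mathrm{lose})=0$ and
$$Q=PV,\qquad V(s)=\tau\ln\Big(\frac1K\sum_{\boldsymbol a}e^{Q(s,\boldsymbol a)/\tau}\Big),\qquad\mu_s(\boldsymbol a)\propto e^{Q(s,\boldsymbol a)/\tau}.\tag{2}$$
The resulting joint policy $\mu$ is stable along its own trajectories, with no dependence on $S$, $K$ or $H$.

**Proposition 1.** *Let $\hat\mu$ be computed by (2) from an empirical model with $n'$ samples per pair, where $n'\tau^2\ge2$. Let $\nu(s)$ be the probability that $\mu$ visits $s$. Then*
$$\sum_s\nu(s)\,\mathbb E\,\mathrm{KL}(\mu_s\|\hat\mu_s)\le\frac2{n'\tau^2}.$$

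Algorithm 2 turns this stability into agreement.

> **Algorithm 2. Soft planning with shared clocks.**
>
> The seed consists of independent $\mathrm{Exp}(1)$ variables $Z(s,\boldsymbol a)$.
>
> 1. Agent $i$ splits its data into $B=2\lceil\log_2N\rceil+1$ batches with $n'=\lfloor n/B\rfloor$ samples per pair, and computes $\hat\mu$ on each.
> 2. It sets $w_i(s,\boldsymbol a)$ to the median of the $B$ values of $\hat\mu_s(\boldsymbol a)$.
> 3. At $s$ it plays its coordinate of $\arg\min_{\boldsymbol a}Z(s,\boldsymbol a)/w_i(s,\boldsymbol a)$.

The lower bound does not follow by adding one-step bounds. An episode can be lost only once, so a learner gains by making its errors at different states occur together. We use $H$ randomly visited states per layer, and an integration-by-parts argument that controls all $H^2$ states at once.

### 3.4 Consequences for Value Consensus

Every class of environments above contains the one-step games. For fixed $N,k,S,H$, Theorems 1 and 3 therefore give
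$$\mathcal R_{n,m}=\Theta\big(1/m+n^{-1/4}\big).$$
By (1), the agents' value estimates can agree to within $O(n^{-1/2})$ for every $m$. Approximate consensus on values thus does not secure coordination.

This is consistent with Proposition 1 of [1], which assumes exactly equal transition probabilities. By continuity, the lower bounds of Theorems 1 and 2 persist when all the unknown winning probabilities lie strictly between 0 and 1. These environments have the same support. Once every transition has been observed, transition normalization maps them all to the same model. It removes the sampling differences between agents by also removing the information about which outcome is best.

## 4 Related Work

### 4.1 Decentralized and Offline MARL

Fully decentralized methods are surveyed in [2]. Barde et al. [3] identify agreement on a strategy as a difficulty in offline MARL, and Tilbury et al. [4] analyze coordination failures of best responses to a dataset. These works study particular algorithms.

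Bubeck and Budzinski [5] study two bandit players who observe independent samples and must avoid collisions. They locate the difficulty at the boundaries of the players' decision maps. They also balance the width of a random threshold against sampling error, which is the mechanism behind our exponent $1/4$. Their game admits faster strategies, whereas Theorem 3 shows that general cooperative tasks do not.

### 4.2 Replicability

A replicable algorithm returns the same output on independent datasets when given the same seed [6]. Topological lower bounds for related notions appear in [7, 8]. Hopkins and Moran [9] relate seed length to the best agreement probability without a seed, and show that about $\log(1/\rho)$ further bits suffice for disagreement probability $\rho$.

For reinforcement learning, Zhang et al. [10] use one random threshold across all states to confine the output to a list of policies whose size is linear in the number of state-action pairs. Algorithm 1 uses the same counting idea. Our agents need not output the same joint policy, and they may trade accuracy for agreement, so the exact regret requires different arguments. Our covering lemma is close in spirit to multilabeled Sperner lemmas [20].

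Replicating an entire policy requires a number of samples per state-action pair that grows with the number of states [12]. Theorem 3 avoids this growth because agreement matters only on the realized trajectory. Softmax selection with correlated sampling is used in [12, 13], and policies that are stable in a statistical divergence are studied in [11]. We borrow exponential clocks from [16] and the total-variance idea from [21]. A squared logarithm of the number of alternatives also appears in the tight bound for replicable realizable learning [14].

The lower bound in Theorem 3 draws on fingerprinting [17] and on the link between replicability and isoperimetry [18]. The possibility of correlating errors across coordinates is the phenomenon behind Raz's counterexample to strong parallel repetition [19].

## 5 Conclusion

Independent datasets limit coordination even when transition bias is absent. In the stated ranges of $S$ and $m$, we determined the limiting minimax regret exactly for finite seeds, and the finite-sample regret up to absolute constants for unrestricted seeds. We have not determined the limit for $N\ge3$ and $1<m<d$, or the horizon dependence for $S<H^2$. Our proof of the lower bound in Theorem 3 does not cover history-dependent policies.

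## Appendix A: Proofs

We use two classical results.

- **KKM theorem [22].** Let $F_1,\dots,F_L$ be closed subsets of the probability simplex in $\mathbb R^L$. If every point $t$ of the simplex lies in some $F_\ell$ with $t_\ell>0$, then the $F_\ell$ have a common point.
- **Bretagnolle–Huber inequality [23].** For probability measures $\mathbb P,\mathbb P'$ and any event $E$, we have $\mathbb P(E^c)+\mathbb P'(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$.

### A.1 Two lemmas

Let $\Theta=\{\theta\in[0,1]^L:\max_\ell\theta_\ell=1\}$.

**Lemma 1.** *For $\omega$ in a finite set and $1\le\ell\le L$, let $U_{\omega,\ell}$ be an open subset of $\Theta$ on which $\theta_\ell>0$. Suppose no point lies in more than $d_\omega$ of the sets $U_{\omega,1},\dots,U_{\omega,L}$, and $\sum_\omega d_\omega\le L-1$. Then some $\theta\in\Theta$ lies in none of the sets.*

*Proof.* Otherwise the sets $U_\ell=\bigcup_\omega U_{\omega,\ell}$ form an open cover of the compact metric space $\Theta$. Shrink it to a closed cover with $F_\ell\subseteq U_\ell$. The map $\theta\mapsto\theta/\|\theta\|_1$ is a support-preserving homeomorphism onto the simplex, so KKM gives a point in every $F_\ell$. This point lies in at least $L$ of the sets $U_{\omega,\ell}$, a contradiction. ∎

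Let $\mathcal C_0=\{z\in\mathbb Z_k^N:\sum_iz_i=0\}$, so that $|\mathcal C_0|=D$. A *majority value* of a random variable is a value with probability greater than $1/2$.

**Lemma 2.** *Let $A_1,\dots,A_N\in\mathbb Z_k$ be independent, with $p=\Pr(A\in\mathcal C_0)>1/2$. Then each $A_i$ has a majority value $z_i$, the word $z$ lies in $\mathcal C_0$, and $\Pr(A=z)\ge2p-1$.*

*Proof.* Let $X,Y$ be independent, and suppose $X+Y$ has majority value $t$. Convolution does not increase the largest atom. Hence $X$ and $Y$ have majority values $x$ and $y$, with probabilities $1-\epsilon$ and $1-\epsilon'$, say. If $t\ne x+y$, then
$$\Pr(X+Y=t)\le(1-\epsilon)\epsilon'+\epsilon(1-\epsilon')<\tfrac12.$$
So $t=x+y$, and $\Pr(X+Y=t)\le(1-\epsilon)(1-\epsilon')+\epsilon\epsilon'$. Equivalently, $2\Pr(X+Y=t)-1\le(1-2\epsilon)(1-2\epsilon')$.

Induction on $N$ gives majority values $z_i$ with $\sum_iz_i=0$. Writing $\epsilon_i=\Pr(A_i\ne z_i)$, it also gives
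$$2p-1\le\prod_i(1-2\epsilon_i)\le\prod_i(1-\epsilon_i)=\Pr(A=z).\qquad∎$$

### A.2 Lower bounds in Theorems 1 and 2

**Tree environments.** Fix $\mathcal C\subseteq\mathbb Z_k^N$ and suppose $S\le1+|\mathcal C|+\dots+|\mathcal C|^{H-1}$. Choose a tree of depth at most $H$ with $S$ internal nodes, in which each internal node $v$ has one child $vz$ for each $z\in\mathcal C$. It has $L=S(|\mathcal C|-1)+1$ leaves.

The internal nodes are the decision states, and play starts at the root. A joint action outside $\mathcal C$ loses, and $z\in\mathcal C$ follows the corresponding edge. An edge into leaf $\ell$ wins with probability $\theta_\ell$ and otherwise loses. For $\theta\in\Theta$ we have $J^*=1$.

Fix a seed value $\omega$. Let $x_i(v)$ be the probability that $\pi_i$ agrees with the $i$-th coordinates of all labels on the path to $v$. A dataset has finitely many outcomes, whose probabilities are polynomials in $\theta$. Hence $x_i(v)$ is continuous in $\theta$. By independence, $v$ is reached with probability $\prod_ix_i(v)$.

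The argument uses only this continuity and independence. It therefore also covers any fixed number of episodes collected by fixed behavior policies, which may differ between agents.

**Theorem 1.** Take $\mathcal C=\mathcal C_0$, so that $L=d+1$. Let $U_{\omega,\ell}$ be the set of $\theta$ such that $\theta_\ell>0$ and
$$x_i(vz)>\tfrac12x_i(v)\quad\text{for every agent $i$ and every edge $(v,vz)$ on the path to $\ell$}.$$
These sets are open. For fixed $\omega$ they are disjoint, because $x_i(vz)+x_i(vz')\le x_i(v)$ whenever $z_i\ne z_i'$.

We claim that if the expected return given $\omega$ exceeds $1/2$, then $\theta$ lies in some $U_{\omega,\ell}$. Let $W(v)$ be the probability of winning given that $v$ is reached. Suppose an internal node $v$ is reached with positive probability and $W(v)>1/2$. Reaching $v$ is a product event, so the actions at $v$ remain independent given this event. They form a word of $\mathcal C_0$ with probability $p\ge W(v)>1/2$.

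Lemma 2 gives $z\in\mathcal C_0$ with $x_i(vz)>x_i(v)/2$ for all $i$, played with conditional probability $p_z\ge2p-1$. If $W(vz)\le1/2$, then $W(v)\le p-p_z/2\le1/2$, a contradiction. So $W(vz)>1/2$. Repeating this from the root ends at a leaf with $\theta_\ell>1/2$, which proves the claim.

Apply Lemma 1, with $d_\omega=1$, to the $\min\{d,m\}$ most likely seed values. At the resulting $\theta$, each has regret at least $1/2$. Their total probability is at least $\min\{1,d/m\}$. ∎

**Theorem 2.** Take $\mathcal C=\{(a,\dots,a):a\in\mathbb Z_k\}$. Each deterministic policy of a single agent now agrees with exactly one root-to-leaf path. Hence $\bar x(\ell)=\frac1{N-1}\sum_{i<N}x_i(\ell)$ is a probability distribution on the leaves.

Given integers $d_\omega\ge0$ with sum $L-1$, define
$$U_{\omega,\ell}=\{\theta:\theta_\ell>0,\ \bar x(\ell)>1/(d_\omega+1)\}.$$
For each $\omega$, a point lies in at most $d_\omega$ of these sets. At the point given by Lemma 1, the AM–GM inequality bounds the expected return given $\omega$ by
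$$\sum_\ell\theta_\ell\,x_N(\ell)\,\bar x(\ell)^{N-1}\le(d_\omega+1)^{-(N-1)}.$$
For (a), use the complete tree, which has $L=k^H$ leaves. For (b), set $d_\omega=q+1$ on the $r$ most likely seed values and $d_\omega=q$ on the others. Those $r$ values have total probability at least $r/m$. ∎

### A.3 Upper bounds in Theorems 1 and 2

Run Algorithm 1, and let $\sigma^*$ be the joint policy selected by agent $N$. Each of its actions is within $\tau$ of greedy for $\hat Q_N$. Hence $J(\sigma^*)\ge J^*-H(\tau+2e_N)$.

We have $\sum_jy^i_{s,j}\ge\tau$ and $|y^i_{s,j}-y^N_{s,j}|\le2(e_i+e_N)$. It follows that
$$|F^i_{s,j}-F^N_{s,j}|\le2D(e_i+e_N)/\tau.$$
Replace each $\sigma^i_{u_i}$, for $i<N$, by $\sigma^N_{u_i}$. This changes agent $i$'s policy only if $u_i$ lies between $F^i_{s,j}$ and $F^N_{s,j}$ for some $s,j$. Each $u_i$ is uniform on $[0,1)$ and independent of the data. By (1), some policy changes with probability at most $4NdD\bar e/\tau$.

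Now condition on the data. Let $d_\omega$ count agent $N$'s breakpoints in the interior of $I_\omega$, with multiplicity, so that $\sum_\omega d_\omega\le d$. After the replacement, the team plays $\sigma^*$ with probability at least $1-d_\omega/2$:

- If $d_\omega=0$, then $\sigma^N_u=\sigma^*$ for every $u\in I_\omega$.
- If $d_\omega=1$, the two pieces differ at one state, where they use consecutive Gray words. Only one agent $i<N$ is affected, and $u_i$ falls in the selected piece with probability at least $1/2$.
- If $d_\omega\ge2$, the bound is trivial.

The regret is therefore at most
$$\frac d{2m}+H\tau+2H\bar e+\frac{4NdD\bar e}\tau.$$
Taking $\tau=n^{-1/4}$ completes the proof of Theorem 1.

If $N=2$, the team plays $\sigma^*$ after the replacement whenever $u_1$ falls in the selected piece. This has probability at least $1/(d_\omega+1)$. The function $t\mapsto1/(t+1)$ is convex and decreasing. So the average over $\omega$ is smallest when the $d_\omega$ sum to $d$ and differ by at most one. This gives the limit in Theorem 2(b).

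For Theorem 2(a), let agent $N$ play its part of a joint policy $\sigma$ that is greedy for $\hat Q_N$. Let the other agents act uniformly and independently at every state. The expected return is at least $k^{-(N-1)H}\,\mathbb EJ(\sigma)$. The regret is thus at most $1-k^{-(N-1)H}+2H\bar e$. ∎

### A.4 Proof of Proposition 1

All values in (2) lie in $[0,1]$, and
$$\sum_{\boldsymbol a}\mu_s(\boldsymbol a)Q(s,\boldsymbol a)-V(s)=\tau\,\mathrm{KL}(\mu_s\|\mathrm{uniform})\ge0.\tag{3}$$
Put $\eta^2=1/(n'\tau^2)\le1/2$, $X=(\hat V-V)/\tau$ and $Y=(\hat Q-Q)/\tau$. Then
$$e^{X(s)}=\sum_{\boldsymbol a}\mu_s(\boldsymbol a)e^{Y(s,\boldsymbol a)},\qquad\frac{\hat\mu_s(\boldsymbol a)}{\mu_s(\boldsymbol a)}=e^{Y(s,\boldsymbol a)-X(s)},\qquad Y=\zeta+\hat PX,$$
where $\zeta=(\hat P-P)V/\tau$.

The samples at $s$ are independent of $X$ on the next layer, so $\mathbb EY=P\,\mathbb EX$. Therefore
$$\mathbb E\,\mathrm{KL}(\mu_s\|\hat\mu_s)=\mathbb EX(s)-\sum_{\boldsymbol a}\mu_s(\boldsymbol a)\,(P\,\mathbb EX)(s,\boldsymbol a).$$
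Since $X=0$ at terminal states, the sum weighted by $\nu$ telescopes to $\mathbb EX(s_1)$, where $s_1$ is the initial state. As $X\le e^X-1$, it suffices to prove
$$\mathbb Ee^{X(s)}\le1+2\eta^2\big(1-V(s)^2\big).\tag{4}$$

We use backward induction. Inequality (4) is clear at terminal states. Fix $(s,\boldsymbol a)$, and let $s'_1,\dots,s'_{n'}$ be its samples. Jensen's inequality, independence and the induction hypothesis give
$$\mathbb Ee^Y\le\mathbb E\big[e^\zeta\,\hat Pe^X\big]\le\mathbb E\Big[e^\zeta\big(1+2\eta^2(1-\hat P(V^2))\big)\Big].$$
Write $\zeta=\sum_j\zeta_j$ with $\zeta_j=(V(s'_j)-Q)/(n'\tau)$. Both $e^{\zeta_j}$ and $V(s'_j)^2$ increase with $V(s'_j)$, so their covariance is nonnegative. By independence of the samples,
$$\mathbb E[e^\zeta\hat P(V^2)]\ge\mathbb Ee^\zeta\cdot P(V^2).$$

Let $x=\eta^2(P(V^2)-Q^2)$ and $y=2\eta^2(1-Q^2)\le1$. Since $|\zeta_j|\le1$ and $\mathbb E\zeta_j=0$, we have $\mathbb Ee^{\zeta_j}\le1+\mathbb E\zeta_j^2$. Hence $\mathbb Ee^\zeta\le e^x$, and
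$$\mathbb Ee^Y\le e^x(1+y-2x)\le e^x(1-x)(1+y)\le1+y.$$
Average over $\mu_s$. By (3) and Jensen's inequality, $\sum_{\boldsymbol a}\mu_s(\boldsymbol a)Q(s,\boldsymbol a)^2\ge V(s)^2$, which gives (4). ∎

### A.5 Upper bound in Theorem 3

If $n<B$, then $\psi$ is at least an absolute constant and there is nothing to prove. Otherwise run Algorithm 2. Put $\eta=1/(\tau\sqrt{n'})$, and assume for now that $\eta^2\le1/2$.

**A reference policy.** Consider a controller that uses the shared clocks with the true weights $w_0(s,\cdot)=\mu_s$. It executes $\mu$. By (3) and the bound $V(s)\ge\max_{\boldsymbol a}Q(s,\boldsymbol a)-\tau\ln K$,
$$J(\mu)\ge\mathbb EV(s_1)\ge J^*-H\tau\ln K.$$

**Medians.** Fix $(s,\boldsymbol a)$. Let $\kappa=\mathbb E|\hat\mu_s(\boldsymbol a)-\mu_s(\boldsymbol a)|$ and $j=(B+1)/2$, so that $j\ge2$ and $2^j\ge N$. A median deviates from $\mu_s(\boldsymbol a)$ by more than $t\kappa$ only if at least $j$ batches do. By Markov's inequality, this has probability at most $\binom Bjt^{-j}\le(4/t)^j$. The probability that it happens for some agent is at most $(8/t)^j$. Integrating this tail from $t=8$ gives
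$$\mathbb E\max_i|w_i(s,\boldsymbol a)-\mu_s(\boldsymbol a)|\le16\kappa.\tag{5}$$

**Clocks.** Fix $s$ and the data. Let $w^-$ and $w^+$ be the pointwise minimum and maximum of $w_0,\dots,w_N$ at $s$. All $N+1$ selections equal $\boldsymbol a$ if
$$Z(s,\boldsymbol a)/w^-(\boldsymbol a)<Z(s,\boldsymbol a')/w^+(\boldsymbol a')\quad\text{for all }\boldsymbol a'\ne\boldsymbol a.$$
These events are disjoint, and each has probability at least $w^-(\boldsymbol a)/\|w^+\|_1$. Since $\|w^+\|_1\ge1$, the selections disagree with probability at most $\|w^+-w^-\|_1$. By (5), the expectation of this bound is at most $32\,\mathbb E\|\hat\mu_s-\mu_s\|_1$.

**Trajectories.** Couple the team with the controller until their joint actions first differ. Whether the controller visits $s$ is independent of the data and of the clocks at $s$. Also $\sum_s\nu(s)\le H$. By Pinsker's inequality, Cauchy–Schwarz and Proposition 1, the probability of ever differing is at most
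$$32\sum_s\nu(s)\,\mathbb E\|\hat\mu_s-\mu_s\|_1\le64\sqrt H\,\eta.$$
The regret is therefore at most $H\tau\ln K+64\sqrt H\eta$. This bound also holds when $\eta^2>1/2$, since it then exceeds 1.

With $\tau=8(Hn')^{-1/4}(\ln K)^{-1/2}$, the bound equals $16(H^3\ln^2K/n')^{1/4}$. Finally, $\ln K=N\ln k$ and $n'\ge n/(2B)$. ∎

### A.6 Lower bound in Theorem 3

**Step 1: the environments.** There is a set $\mathcal C\subseteq\mathcal C_0$ of size $L\ge k^{N/2}$ whose words have pairwise Hamming distance greater than $N/16$. For $N<16$, take $\mathcal C_0$. For $N\ge16$, a ball of radius $r=\lfloor N/16\rfloor$ has at most $\binom Nrk^r\le(16ek)^{N/16}\le k^{7N/16}$ words. Greedy selection then gives $L\ge k^{N-1-7N/16}\ge k^{N/2}$.

Set
$$\lambda=\frac15\sqrt{\frac{\ln N}{8Hn}},\qquad\Delta=\min\Big\{\frac1{4H},\sqrt{\lambda\ln L}\Big\}.$$
Use $H$ layers of $H$ states, with a uniform initial state in layer 1. A joint action outside $\mathcal C$ loses. At state $s$, the word $z\in\mathcal C$ loses with probability $\frac1{2H}-\theta_{s,z}$, where $\theta_{s,z}\in[0,\Delta]$. Otherwise play moves to a uniform state of the next layer, or wins after layer $H$.

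Draw the $\theta_{s,z}$ independently with density $f(t)\propto L^{-t/\Delta}$ on $[0,\Delta]$. Let $\bar t$ be their mean, and let $\theta_s^*=\max_z\theta_{s,z}$.

A given coordinate is at most $\Delta/4$ with probability at least $1/4$. Each coordinate is at least $\Delta/2$ with probability $1/(\sqrt L+1)$. So one of the other $L-1$ coordinates at the same state is at least $\Delta/2$ with probability at least $1-e^{1-\sqrt L}\ge1/3$. Hence
$$\mathbb E\theta_s^*-\bar t\ge\Delta/48.\tag{6}$$

Fix any learner and any seed value. Let $\varepsilon$ be the regret averaged over this prior. It suffices to prove $\varepsilon\ge2^{-18}H\Delta$, because
$$H\Delta\ge\min\Big\{\frac14,\Big(\frac{H^3N^2\ln^2k\,\ln N}{800\,n}\Big)^{1/4}\Big\}.$$
Below, $\Pr_\theta$ and $\mathbb E_\theta$ refer to the data and private randomness at a fixed $\theta$.

**Step 2: consequences of small regret.** For a deterministic joint policy, let $\delta_s\in[0,1]$ be the optimal probability of surviving state $s$ minus the policy's probability. The return is the product of the layers' average survival probabilities. Also $J^*\ge(1-\frac1{2H})^H\ge\frac12$. Thus
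$$J^*-J\ge\tfrac12\big(1-e^{-\sum_s\delta_s/H}\big)\ge\tfrac1{4H}\min\Big\{H,\sum_s\delta_s\Big\}.\tag{7}$$
Since $H^2\Delta\le H$, this gives
$$\mathbb E\sum_s\min\{\delta_s,\Delta\}\le4H\varepsilon.\tag{8}$$

Let $\alpha=1/128$, and define
$$G_{s,z}=\{\theta:\Pr\nolimits_\theta(\boldsymbol\pi(s)=z)\ge1-\alpha\},\qquad z\in\mathcal C.$$
Call $s$ *bad at $\theta$* if $\theta$ lies in no $G_{s,z}$. Let $\beta(\theta)$ be the number of bad states.

At a bad state, $\Pr_\theta(\boldsymbol\pi(s)\notin\mathcal C)\ge\alpha/2$. Otherwise Lemma 2 would give a word with probability above $1-\alpha$, and that word would have to lie in $\mathcal C$. Playing outside $\mathcal C$ has $\delta_s\ge1/2$, so $\mathbb E_\theta\delta_s\ge\alpha/4$ at a bad state. Restricting the sum in (7) to $\min\{\beta,H\}$ bad states yields
$$\bar\beta:=\mathbb E\min\{\beta,H\}\le2048\,H\varepsilon.\tag{9}$$

**Step 3: separation.** For $z\ne z'$, we show that $G_{s,z}$ and $G_{s,z'}$ are at Euclidean distance at least $5\lambda$.

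Take $\theta\in G_{s,z}$ and $\theta'\in G_{s,z'}$. Put $\epsilon_i=\Pr_\theta(\pi_i(s)\ne z_i)$ and $\epsilon_i'=\Pr_{\theta'}(\pi_i(s)\ne z_i')$. Independence gives $\sum_i\epsilon_i\le-\ln(1-\alpha)\le2\alpha$, and likewise for the $\epsilon_i'$. More than $N/16$ agents have $z_i\ne z_i'$, so one of them has $\epsilon_i+\epsilon_i'\le1/(2N)$.

By the Bretagnolle–Huber inequality, the KL divergence between the two laws of this agent's dataset is at least $\ln N$. For losing probabilities $p,p'\in[\frac1{4H},\frac1{2H}]$, one sample contributes at most
$$\frac{(p-p')^2}{p'(1-p')}\le8H(p-p')^2.$$
Thus $8Hn\|\theta-\theta'\|_2^2\ge\ln N$, as claimed.

**Step 4: smoothing.** Let $\Omega=\{\theta:\beta(\theta)\le H\}$ and $\varphi(t)=\min\{1,(1-t)_+\}$. Define
$$\chi(\theta)=\varphi\big(\mathrm{dist}(\theta,\Omega)/\lambda\big),\qquad g_{s,z}(\theta)=\varphi\big(\mathrm{dist}(\theta,G_{s,z})/\lambda-1\big),$$
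with value 0 if the set is empty. These functions are $1/\lambda$-Lipschitz. By Step 3, for each $s$ and $\theta$, all but at most one of the $g_{s,z}$ vanish near $\theta$.

Write $\partial_{s,z}$ for the derivative in $\theta_{s,z}$. We claim that almost everywhere
$$\sum_{s,z}|\partial_{s,z}(\chi g_{s,z})|\le\frac2\lambda\min\{\beta,H\}.\tag{10}$$
Lipschitz functions are differentiable almost everywhere, so consider an interior point $\theta$ at which all these functions are differentiable. If $\chi(\theta)=0$, then $\nabla\chi(\theta)=0$ and the left side vanishes.

Otherwise choose $\theta'\in\Omega$ with $\|\theta-\theta'\|_2<\lambda$, taking $\theta'=\theta$ if $\theta\in\Omega$. Then $\beta(\theta')\le\min\{\beta(\theta),H\}$. If $s$ is not bad at $\theta'$, every $g_{s,z}$ is constant near $\theta$. Each other state has at most one nonzero derivative. Hence
$$\sum_{s,z}\chi\,|\partial_{s,z}g_{s,z}|\le\min\{\beta(\theta),H\}/\lambda.$$
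For the other term of the product rule, $\sum_{s,z}g_{s,z}^2\le H^2$, so Cauchy–Schwarz gives
$$\sum_{s,z}g_{s,z}\,|\partial_{s,z}\chi|\le H\|\nabla\chi\|_2.$$
This vanishes on $\Omega$, where $\chi$ is maximal. Off $\Omega$ it is at most $H/\lambda=\min\{\beta(\theta),H\}/\lambda$. This proves (10).

**Step 5: two bounds on one correlation.** Let
$$T=\sum_{s,z}\mathbb E\big[(\theta_{s,z}-\bar t)\,\chi g_{s,z}\big].$$
The function $\Gamma(t)=\int_t^\Delta(u-\bar t)f(u)\,du$ vanishes at $0$ and $\Delta$. It satisfies
$$0\le\Gamma(t)\le\Delta\int_t^\Delta f(u)\,du\le\frac{\Delta^2}{\ln L}f(t)\le\lambda f(t).$$
Integrate each term of $T$ by parts in $\theta_{s,z}$. By (9) and (10),
$$T\le\lambda\,\mathbb E\sum_{s,z}|\partial_{s,z}(\chi g_{s,z})|\le2\bar\beta\le4096\,H\varepsilon.\tag{11}$$

For a lower bound on $T$, we claim that for every $s$ and $\theta$,
$$\sum_z(\theta_{s,z}-\bar t)\chi g_{s,z}\ge\theta_s^*-\bar t-2\,\mathbb E_\theta\min\{\delta_s,\Delta\}-\Delta\,\mathbf 1[s\text{ is bad or }\theta\notin\Omega].$$
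If the indicator is 1, this holds because the left side is at least $-\bar t$ and $\theta_s^*\le\Delta$. Otherwise $\theta\in\Omega\cap G_{s,z}$ for some $z$, and the left side equals $\theta_{s,z}-\bar t$. In that case $\mathbb E_\theta\min\{\delta_s,\Delta\}\ge(1-\alpha)(\theta_s^*-\theta_{s,z})$, which proves the claim.

The indicators sum over $s$ to at most $H\min\{\beta,H\}$. Using (6), (8), (9) and $H\Delta\le1/4$, we obtain
$$T\ge\frac{H^2\Delta}{48}-8H\varepsilon-H\Delta\,\bar\beta\ge\frac{H^2\Delta}{48}-520\,H\varepsilon.$$
Together with (11), this gives $\varepsilon\ge H\Delta/(48\cdot4616)\ge2^{-18}H\Delta$. The bound holds for every seed value, so it holds for every seed distribution. ∎
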